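# The limits of trace pursuit for data from many populations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Trace pursuit selects variables by pooling sliced inverse regression traces over $K$ populations. We ask how small the populations may be. Predictors are normal, the slices are fixed, each population has $m$ observations, and $\delta$ is the guaranteed trace increment. Under the published growth and eigenvalue conditions, and with slice probabilities bounded below, forward trace pursuit is screening consistent once $m\delta$ exceeds a constant. If $m\delta$ is below another constant and $K\to\infty$ at most polynomially in $m$, then no function of the populations' slice counts, slice means and covariance matrices selects consistently over all such models. For two moderately unequal slices, adding the within-slice covariances does not help. For testing one predictor with two slices we find the exact threshold, which the trace test attains. The loss comes from summarising each sample as a whole: the same summaries, computed on four parts of each sample, screen $s$ active predictors when $m$ is of order $s\log(Km)$.

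**KEYWORDS** Trace pursuit; variable selection; minimax lower bound; summary statistics; sufficient dimension reduction

## 1. Introduction

High-dimensional data are often collected at many sites, and the regression of interest may differ from site to site. Let $\mathbf X=(X_1,\dots,X_p)^{\mathrm T}$ be the predictor, $Y$ the response and $W\in\{1,\dots,K\}$ the population label. Model-free variable selection looks for the smallest set $\mathcal A$ with

$$Y\perp\!\!\!\perp \mathbf X_{\mathcal A^c}\mid(\mathbf X_{\mathcal A},W).\tag{1}$$

For one population, Yu, Dong, and Zhu (2016) introduced trace pursuit. It replaces the sum of squares in forward regression (Wang 2009) by the trace of a dimension reduction matrix, such as that of sliced inverse regression (SIR; Li 1991). Huo, Wen, and Yu (2018) averaged these traces over populations. With $K$ fixed and total sample size $n$, they obtained screening consistency for trace increments of order $n^{-\theta}$.

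Work on linear models suggests that many small populations should be easy to exploit; see Kolar and Xing (2010), Kolar, Lafferty, and Wasserman (2011) and Wang and Honorio (2021). For a common parameter in a likelihood model, site-level summaries are even asymptotically as efficient as individual data (Lin and Zeng 2010). On the other hand, small biases accumulate over many groups (Neyman and Scott 1948). Unequal variances miscalibrate the pooled $t$ and $F$ statistics (Scheffé 1959, Chapter 10), and Akritas and Papadatos (2004) and Kline, Saggio, and Sølvsten (2020) give corrections for problems with many groups. That literature concerns the calibration of particular statistics. We know of no earlier lower bound that covers every use of the statistics from which SIR is computed.

We prove such a bound. If $K\asymp n^{\theta_3}$ with $0<\theta_3<1$, the screening theorem of Huo et al. extends to $\theta+\theta_3<1$. For $\theta+\theta_3>1$ it fails, and so does every modification based on the same summaries, whatever its weights, bias corrections or search strategy. Yet the variables can still be found from the individual data, provided each population is larger than the active set by a logarithmic factor.

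The reason is that an active predictor can reduce the sampling variance of its own slice means. If its effect also varies across populations, that variation can replace the missing variance. We show that the replacement can be made accurate to any power of the population size, for the joint law of all the summaries.

Section 2 fixes notation. Section 3 states the results for testing and selection, Section 4 gives the examples behind them, and Section 5 discusses their scope. The remaining proofs are in the Appendix.

## 2. Trace pursuit for multiple populations

Each population supplies $m$ independent observations, so $n=Km$. In population $w$, $\mathbf X\sim N(\boldsymbol\mu_w,\boldsymbol\Sigma_w)$ with $\boldsymbol\Sigma_w$ nonsingular. The range of $Y$ is cut into a fixed number $H\ge2$ of fixed slices, and we identify $Y$ with its slice label. Write $a_{hw}$ for the slice probabilities and $\mathbf U_{\mathcal F,hw}$ for the centred slice means of $\mathbf X_{\mathcal F}$. The trace and its increments are

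$$\operatorname{tr}(\mathbf M_{\mathcal F})=\frac1K\sum_{w,h}a_{hw}\mathbf U_{\mathcal F,hw}^{\mathrm T}\boldsymbol\Sigma_{w\mathcal F}^{-1}\mathbf U_{\mathcal F,hw},\qquad \Delta_{j|\mathcal F}=\operatorname{tr}(\mathbf M_{\mathcal F\cup j})-\operatorname{tr}(\mathbf M_{\mathcal F}).$$

Hats denote sample versions, with empty slices omitted. The test statistic of Huo et al. is $T_{j|\mathcal F}=n\hat\Delta_{j|\mathcal F}$. Both the trace and its sample version lie in $[0,H-1]$.

Within one population, let $\mathbf Z$ be the standardised $\mathbf X_{\mathcal F}$, and let $U$ be the standardised residual of $X_j$ given $\mathbf X_{\mathcal F}$. Let $\mathbf S\in\mathbb R^{H-1}$ be a function of $Y$ with mean zero and identity covariance. Then $\Delta_{j|\mathcal F}$ is the average over populations of

$$\Delta=\sum_h a_h^{-1}\{\mathrm E(U1_{Y=h})\}^2=\|\mathrm E(U\mathbf S)\|^2.\tag{2}$$

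In particular, the trace is constant over sets containing $\mathcal A$.

The **first-order summary** of a population consists of its slice counts, the slice means of all $p$ predictors, and their sample covariance matrix. These determine every SIR matrix and trace. The **second-order summary** also contains the within-slice covariance matrices. It determines sliced average variance estimation (SAVE) and directional regression (DR) as well. A *first-order rule* is any function, possibly randomised, of the $K$ first-order summaries. Second-order rules are defined in the same way.

## 3. Trace pursuit for many populations

### 3.1. The test statistics

Fix $q=|\mathcal F|$ and a vector $\mathbf a$ of positive slice probabilities. A *link* is a collection of functions $g_h(\mathbf z,u)=\Pr(Y=h\mid\mathbf Z=\mathbf z,U=u)$, where $(\mathbf Z,U)\sim N(\mathbf 0,\mathbf I_{q+1})$. Put

$$\mathbf r=\mathbf S-\mathrm E(\mathbf S\mathbf Z^{\mathrm T})\mathbf Z,\qquad \mathbf D(g)=\mathrm E\{(1-U^2)\mathbf r\mathbf r^{\mathrm T}\}.$$

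The matrix $\mathbf D(g)$ is the amount by which the second moment of $U\mathbf r$ falls short of its value under conditional independence. Taking suprema over links with slice probabilities $\mathbf a$ and $\mathrm E(U\mathbf S)=\mathbf 0$, define

$$c^+(q,\mathbf a)=\sup\operatorname{tr}\mathbf D(g),\qquad c^-(q,\mathbf a)=\sup\{\operatorname{tr}\mathbf D(g):\mathbf D(g)\succ0\}.$$

An empty supremum is zero. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Proposition 3.1:** *We have $0\le c^-\le c^+\le H-1$, and $c^-=c^+$ when $H=2$. Moreover:*

*(i) If $a_1>1/2$, then $c^->0$ for every $q\ge0$, and $c^-\to H-1$ as $a_1\to1$.*

*(ii) If $q\ge1$, then $c^->0$ for every $\mathbf a$.*

*(iii) If $q\ge1$ and $\mathbf a=(1/2,1/2)$, then*

$$c^-=c^+=\frac{16}{\pi}\max_{x\ge0}x\phi(x)\{3-4\Phi(x)\}\approx0.308 .$$

We consider the regime

$$m\to\infty,\qquad K\to\infty,\qquad \log K=O(\log m).\tag{3}$$

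Among models with $|a_{hw}-a_h|\le m^{-1/4}$ for all $h$ and $w$, and for a constant $c>0$, we test

$$H_0:\ Y\perp\!\!\!\perp X_j\mid(\mathbf X_{\mathcal F},W)\qquad\text{against}\qquad H_1:\ n\Delta_{j|\mathcal F}\ge cK.\tag{4}$$

The *risk* of a test is the sum of its worst-case type I and type II error probabilities.

**Theorem 3.1:** *Assume (3).*

*(i) If $c>c^+$ and $0<\epsilon<c-c^+$, the test that rejects when*

$$T_{j|\mathcal F}/K>H-1-\operatorname{tr}(\hat{\mathbf M}_{\mathcal F})+\epsilon$$

*has risk tending to zero.*

*(ii) If $c<c^-$, every first-order test has risk at least $1-o(1)$.*

For two slices the trace test therefore attains the exact detection threshold of first-order tests. A noncentral chi-squared variable with $K(H-1)$ degrees of freedom reveals any noncentrality much larger than $\sqrt K$. Here, whenever $c^->0$, the noncentrality must be of order $K$. For very unequal slices it must be nearly as large as the degrees of freedom.

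**Theorem 3.2:** *Assume (3), with $H=2$, $q=1$ and $1/2<a_1\le2/3$. There is $c>0$ for which every second-order test of (4) has risk at least $1-o(1)$.*

### 3.2. The selection procedure

Forward trace pursuit (FTP) starts from $\mathcal F_0=\varnothing$ and repeatedly adds the index with the largest sample increment. We run it for $\lfloor m/2\rfloor$ steps, so that the sample covariance matrices stay invertible. Let $\hat k\ge1$ minimise

$$\mathrm{BIC}(\mathcal F_k)=-\log\operatorname{tr}(\hat{\mathbf M}_{\mathcal F_k})+n^{-1}k(\log n+2\log p).$$

The following are the conditions of Huo et al. for $p\ge n$, with a lower bound on the slice probabilities made explicit.

**Condition 3.1:** *For every $\mathcal F\not\supseteq\mathcal A$, $\max_{j\in\mathcal A\setminus\mathcal F}\Delta_{j|\mathcal F}\ge\delta$.*

**Condition 3.2:** *(a) For positive constants $\gamma_1,\gamma_2,a_0$, all eigenvalues of each $\boldsymbol\Sigma_w$ lie in $[\gamma_1,\gamma_2]$, and $a_{hw}\ge a_0$.*

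*(b) We have $\delta\asymp n^{-\theta}$, $p\ge n$, $\log p=O(n^{\theta_1})$ and $1\le|\mathcal A|\le s=O(n^{\theta_2})$, where $\theta>0$ and $2\theta+\theta_1+\theta_2<1$.*

**Theorem 3.3:** *Under Conditions 3.1 and 3.2 there are constants $C_0,C_1$ such that, if $m\delta\ge C_0$, then with probability tending to one FTP includes $\mathcal A$ within $C_1s\log n$ steps and $\mathcal A\subseteq\mathcal F_{\hat k}$.*

No first-order rule can improve the order of the requirement on $m$.

**Theorem 3.4:** *Assume (3) and $p\ge n$, and fix $\mathbf a$. In each case below, $\Pr(\mathcal A\subseteq\hat{\mathcal F})\to0$ along some sequence of models that satisfy Condition 3.1, have all eigenvalues tending uniformly to one, and have slice probabilities tending uniformly to $\mathbf a$.*

*(i) The set $\hat{\mathcal F}$ is chosen by a first-order rule and has size $o(p)$, $a_1>1/2$, and $\limsup m\delta<c^-(0,\mathbf a)$. The models have independent predictors and $|\mathcal A|=1$.*

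*(ii) The set $\hat{\mathcal F}$ is chosen by a first-order rule and has size $o(\sqrt m)$, and $m\delta$ is at most a certain positive constant depending on $\mathbf a$. The models have $|\mathcal A|=2$.*

*(iii) As in (ii), but the rule is of second order, $H=2$ and $1/2<a_1\le2/3$.*

Part (ii) includes equal slice probabilities. It also excludes consistent exact selection by first-order rules of any output size, since outputs of size other than two can be discarded.

The obstruction disappears when the samples are split. Multiplying independent estimates to remove a variance bias is a familiar device; see, for example, Chen and Qin (2010).

**Split forward trace pursuit**

(1) Divide each sample into four parts of size $\lfloor m/4\rfloor$, and set $\mathcal F=\varnothing$.

(2) For $j\notin\mathcal F$, let $\hat{\boldsymbol\beta}$ be the least squares slope of $X_j$ on $\mathbf X_{\mathcal F}$ in part 1 of population $w$. Let $\hat c_{hw}$ be the unbiased sample covariance of $X_j-\hat{\boldsymbol\beta}^{\mathrm T}\mathbf X_{\mathcal F}$ and $1_{Y=h}$ in part 2, clipped to $[-2\sqrt{\gamma_2},2\sqrt{\gamma_2}]$. Obtain $\hat c'_{hw}$ from parts 3 and 4 in the same way.

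(3) Add the index maximising $\hat G_{j|\mathcal F}=K^{-1}\sum_{w,h}\hat c_{hw}\hat c'_{hw}$, and return to (2).

This procedure uses only the first-order summaries of the four parts.

**Theorem 3.5:** *Under Conditions 3.1 and 3.2 there are constants $C_2,C_3$ such that, if $m\ge C_2s\log n$, then with probability tending to one the split procedure includes $\mathcal A$ within $C_3s\log n$ steps.*

For example, let $m\asymp n^\kappa$ with $0<\kappa<\theta$, and assume Condition 3.2(b) with $s=2$. On the models of Theorem 3.4, the split procedure finds the active set in $O(\log n)$ steps.

## 4. Examples

Put $I=1_{Y=1}$. In each model we specify $I$. When $I=0$, we draw $Y$ from $\{2,\dots,H\}$ with probabilities proportional to $a_h$, independently of the predictors.

Take $S_1=(I-a_1)/\sqrt{a_1(1-a_1)}$. The other coordinates of $\mathbf S$ then vanish on the first slice and have conditional mean zero given $(\mathbf Z,U,I)$. Hence $\mathbf D$ is diagonal. With $\mathbf b=\mathrm E(\mathbf ZI)$, expanding $(I-a_1-\mathbf b^{\mathrm T}\mathbf Z)^2$ gives

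$$D_{11}=\frac{\mathrm E\{(U^2-1)(2a_1-1+2\mathbf b^{\mathrm T}\mathbf Z)I\}}{a_1(1-a_1)},\qquad D_{kk}=\frac{\mathrm E\{(U^2-1)I\}}{1-a_1}\quad(k\ge2).\tag{5}$$

All links below are even in $u$, so $\mathrm E(U\mathbf S)=\mathbf 0$. We use bounded even functions $k_1,k_2$ such that

$$\mathrm Ek_1(U)=\mathrm Ek_2(U)=\mathrm E\{U^2k_2(U)\}=0,\qquad \mathrm E\{U^2k_1(U)\}=\mathrm E\{U^4k_2(U)\}=1.$$

Suitable combinations of $1,u^2,u^4$, restricted to $[-1,1]$, have these properties.

**Model I.** Let $I=1_{|U|>x}$, where $\Pr(|U|>x)=a_1>1/2$. By (5), $\mathbf D\succ0$ and

$$\operatorname{tr}\mathbf D=\frac{2x\phi(x)}{2\Phi(x)-1}\Big(H-\frac1{a_1}\Big).$$

This tends to $H-1$ as $a_1\to1$. It is the classical situation in which the largest group has the largest variance.

**Model II.** For $q\ge1$, any $\mathbf a$ and small $\epsilon>0$, let

$$g_1(\mathbf z,u)=a_1+\epsilon\operatorname{sign}(z_1)+\epsilon^2\operatorname{sign}(z_1)k_1(u)+\epsilon^4k_1(u).$$

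The numerators in (5) are $4\epsilon^3/\pi+(2a_1-1)\epsilon^4$ and $\epsilon^4$. Thus $\mathbf D\succ0$, even for equal slices.

**Model III.** For $q\ge1$ and two equal slices, let $S=\operatorname{sign}(Z_1)\operatorname{sign}(|U|-x)$. For any link with two equal slices, (5) reduces to

$$\mathbf D=2\,\mathrm E(S\mathbf Z)^{\mathrm T}\mathrm E\{(U^2-1)S\mathbf Z\}.\tag{6}$$

For this link its value is $(16/\pi)x\phi(x)\{3-4\Phi(x)\}$.

**Model IV.** For $q=1$, $H=2$, $1/2<a_1\le2/3$ and small $\epsilon>0$, let

$$g_1(z,u)=a_1+\tfrac14\operatorname{sign}(z)+\epsilon\{\operatorname{sign}(z)k_1(u)+k_2(u)\}.$$

All within-slice moments of $(Z,U)$ of degree at most two are the same as for $\epsilon=0$.

The least favourable alternatives are built from these models by moving each population independently by an amount of order $m^{-1/2}$.

## 5. Conclusion and discussion

Under Conditions 3.1 and 3.2 and regime (3), rules based on SIR summaries need populations of size of order $1/\delta$, and forward trace pursuit attains this order. Further improvement requires different summaries, and those of four subsamples are enough.

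We have treated equal population sizes and fixed slices; slices at sample quantiles are not covered. We have not shown that $c^-=c^+$ for $H\ge3$. The lower bound for SAVE and DR is proved only for the slice probabilities in Theorem 3.2, and all lower bounds assume that $K$ grows at most polynomially in $m$.

## Appendix

Below, $C$ and $c_0$ are positive constants that may change from line to line, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. We use Hoeffding's inequality and the following facts (Vershynin 2018, Theorems 6.2.1, 5.1.4 and 4.6.1).

- If $\boldsymbol\xi\in\mathbb R^m$ has independent centred coordinates of bounded $\psi_2$ norm and $\mathbf Q$ is an orthogonal projection, then $\boldsymbol\xi^{\mathrm T}\mathbf Q\boldsymbol\xi$ is within $C(\sqrt{mx}+x)$ of its mean with probability at least $1-2e^{-x}$ (Hanson–Wright).
- A centred 1-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^m$ has $\psi_2$ norm at most $C/\sqrt m$.
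- The sample covariance matrix of $m$ standard normal vectors of dimension at most $m$ has norm at most $C$ with probability at least $1-2e^{-m}$.

**Proof of Proposition 3.1:** A constant link has $\mathbf D=\mathbf 0$, and always $\operatorname{tr}\mathbf D\le\mathrm E\|\mathbf r\|^2\le H-1$. For $H=2$, $\mathbf D$ is a scalar, so $c^-=c^+$. Models I and II give (i) and (ii).

For (iii), rotate $\mathbf Z$ so that $\mathrm E(S\mathbf Z)$ is a nonnegative multiple of the first coordinate vector. Put $\eta(u)=\mathrm E(SZ_1\mid U=u)$, so that $|\eta|\le\sqrt{2/\pi}$. By (6), $\mathbf D=2\,\mathrm E\eta(U)\,\mathrm E\{(U^2-1)\eta(U)\}$. Choose $x$ so that $\eta_*(u)=\sqrt{2/\pi}\operatorname{sign}(|u|-x)$ has the same mean as $\eta$. Since $(u^2-x^2)(\eta_*-\eta)\ge0$, replacing $\eta$ by $\eta_*$ does not decrease $\mathbf D$. Model III realises $\eta_*$. ■

**Lemma A.1:** *In one population, suppose that $a_h\ge a_0$ for all $h$ and $k=|\mathcal F|+1\le m/2$. Then*

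$$\Big\|\sqrt{m\hat\Delta}-\sqrt{(m-k)\Delta}\Big\|_{\psi_2}\le C,$$

*where $C$ depends only on $a_0$.*

**Proof:** Let $\mathbf P$ project onto the span of the constant vector and the columns in $\mathcal F$, and put $\mathbf Q=\mathbf I-\mathbf P$. Let $\mathbf u$ and $\mathbf i_h$ be the samples of $U$ and $1_{Y=h}$, and let $n_h$ be the slice counts. Then

$$\hat\Delta=\sum_h\frac{(\mathbf u^{\mathrm T}\mathbf Q\mathbf i_h)^2}{n_h\|\mathbf Q\mathbf u\|^2}.$$

Fix $1\le x\le c_0m$. Each estimate below holds with probability at least $1-Ce^{-x}$.

Condition on the columns in $\mathcal F$, and write $\mathbf i_h=\bar{\mathbf i}+\tilde{\mathbf i}$, where $\bar{\mathbf i}$ is the conditional mean. The variable $\mathbf u^{\mathrm T}\mathbf Q\bar{\mathbf i}$ is centred normal with variance at most $m$. Applying Hanson–Wright to $\mathbf u\pm\tilde{\mathbf i}$ and subtracting gives

$$\mathbf u^{\mathrm T}\mathbf Q\mathbf i_h=\sum_{l=1}^mQ_{ll}d_l+O(\sqrt{mx}),$$

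where $d_l\in[-1,1]$ is the value of $\mathrm E(U1_{Y=h}\mid\mathbf X_{\mathcal F})$ at observation $l$.

Each $P_{ll}$ has mean $k/m$. It is distributed as $1/m+(1-1/m)B$, where $B$ is the squared length of $k-1$ coordinates of a uniform unit vector in $\mathbb R^{m-1}$. Hence $\|P_{ll}-k/m\|_{\psi_2}\le C/\sqrt m$, and the triangle inequality gives $\sum_l|P_{ll}-k/m|=O(\sqrt{mx})$. Hoeffding's inequality for $\sum d_l$ now yields

$$\mathbf u^{\mathrm T}\mathbf Q\mathbf i_h=(m-k)\mathrm E(U1_{Y=h})+O(\sqrt{mx}).$$

Also $n_h=ma_h+O(\sqrt{mx})$ and $\|\mathbf Q\mathbf u\|^2=m-k+O(\sqrt{mx})$. By (2), the difference in the lemma is $O(\sqrt x)$. For $x>c_0m$ the same bound is trivial, because $\Delta,\hat\Delta\in[0,1]$. ■

**Proof of Theorem 3.1(i):** For one population let $\Xi=m\hat\Delta-(H-1-\hat f)$, where $\hat f$ is its sample trace on $\mathcal F$. The test rejects when the average of the $K$ independent variables $\Xi$ exceeds $\epsilon$. By Lemma A.1, $\operatorname{Var}\Xi\le C(1+m\Delta)$.

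We claim that, for fixed $\epsilon'>0$ and uniformly over populations,

$$\mathrm E\Xi\ge(1-\epsilon')m\Delta-c^+-o(1),\qquad\text{and}\qquad\mathrm E\Xi=o(1)\ \text{ under }H_0.\tag{A1}$$

It suffices to check sequences along which $m\Delta$ converges in $[0,\infty]$. If the limit is infinite, Lemma A.1 gives $\mathrm E\Xi/(m\Delta)\to1$.

Otherwise, pass to a subsequence along which $\sqrt m\,\mathrm E(U\mathbf S)\to\boldsymbol\gamma$ and the links converge weak-$*$ in $L^\infty$ to a link $g$. All moments of $(\mathbf Z,U,\mathbf S)$ then converge. The link $g$ has slice probabilities $\mathbf a$ and $\mathrm E(U\mathbf S)=\mathbf 0$.

Both $U$ and $\mathbf r$ are orthogonal to $1$ and $\mathbf Z$, and $q$ is fixed. Therefore $m\hat\Delta=\|m^{-1/2}\sum_lU_l\mathbf r_l\|^2+o_p(1)$. The central limit theorem and the uniform integrability supplied by Lemma A.1 give

$$\mathrm E\Xi\to\|\boldsymbol\gamma\|^2+\mathrm E(U^2\|\mathbf r\|^2)-\mathrm E\|\mathbf r\|^2=\|\boldsymbol\gamma\|^2-\operatorname{tr}\mathbf D(g).$$

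Under $H_0$ both terms on the right vanish. This proves (A1). Choose $\epsilon'$ with $(1-\epsilon')c-c^+>\epsilon$ and apply Chebyshev's inequality. ■

The lower bounds compare two priors, as in Tsybakov (2009, Section 2.7). We construct one of them by inverting an Edgeworth expansion, using the Fourier methods of Bhattacharya and Rao (1976).

For the next two lemmas, $\mathbf X=(\mathbf X_{\mathcal F},X_j)$ has fixed dimension $d=q+1$. Fix an order $\nu\in\{1,2\}$. Let $\mathbf t(\mathbf X,Y)$ list:

- the indicators $1_{Y=h}$ for $h<H$;
- all products $X_i1_{Y=h}$;
- for $i\le k$, the products $X_iX_k$ if $\nu=1$, or all products $X_iX_k1_{Y=h}$ if $\nu=2$.

The summary of order $\nu$ is equivalent to $\sum_{l\le m}\mathbf t(\mathbf X_l,Y_l)$.

Call a family $(P_\vartheta)$, with $\vartheta$ near zero in a Euclidean space, *smooth* if it has the form

$$\mathbf X=\boldsymbol\mu(\vartheta)+\mathbf L(\vartheta)\boldsymbol\xi,\qquad\boldsymbol\xi\sim N(\mathbf 0,\mathbf I_d),\qquad\Pr(Y=h\mid\boldsymbol\xi)=g_h(\boldsymbol\xi)+\vartheta^{\mathrm T}\mathbf e_h(\boldsymbol\xi).$$

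Here $\boldsymbol\mu$ and $\mathbf L$ are infinitely differentiable, $\boldsymbol\mu(0)=\mathbf 0$ and $\mathbf L(0)=\mathbf I$. The $g_h$ are bounded away from zero, and the $\mathbf e_h$ are bounded and sum to zero.

**Lemma A.2:** *Let $(P^0_\vartheta)$ and $(P^1_\vartheta)$ be smooth families under which $\mathbf t$ has the same mean $\mathbf t_0$ at $\vartheta=0$. Let $\mathbf V_i$ be the covariance of $\mathbf t$, and $\mathbf J_i$ the Jacobian of its mean, at zero in family $i$. Suppose that $\mathbf J_1$ is invertible and that, for some $\tau>0$,*

$$\boldsymbol\Gamma=\mathbf V_0+\tau\mathbf J_0\mathbf J_0^{\mathrm T}\succ\mathbf V_1.$$

*Put $\boldsymbol\Omega=\mathbf J_1^{-1}(\boldsymbol\Gamma-\mathbf V_1)\mathbf J_1^{-\mathrm T}$ and write $\vartheta=v/\sqrt m$. In family 0, draw $v$ from $N(\mathbf 0,\tau\mathbf I)$ conditioned on $\|v\|_\infty\le\log m$.*

*For every $N$ there is a prior for $v$ in family 1 such that the two marginal laws of the summary differ by $O(m^{-N})$ in total variation. This prior is supported on $\|v\|_\infty\le\log m$, where its density is uniformly $1+o(1)$ times the $N(\mathbf 0,\boldsymbol\Omega)$ density.*

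**Proof:** Let $\chi_\vartheta(\lambda)$ be the characteristic function of $\mathbf t-\mathbf t_0$. The coordinates of $\lambda$ belonging to the counts range over $[-\pi,\pi]$, and the others over $\mathbb R$. Fix a large integer $M$.

*Step 1: low frequencies.* The function $\log\chi_\vartheta(\lambda)$ is smooth near $(0,0)$ and vanishes when $\lambda=0$. Its Taylor coefficients in $(\vartheta,i\lambda)$ are real. Hence in either family, uniformly for $\|v\|_\infty,\|\zeta\|\le\log m$,

$$\chi_{v/\sqrt m}(\zeta/\sqrt m)^m=e^{i\zeta^{\mathrm T}\mathbf Jv-\zeta^{\mathrm T}\mathbf V\zeta/2}\sum_{k=0}^Mm^{-k/2}A_k(v,i\zeta)+O(m^{-M/2}).\tag{A2}$$

The $A_k$ are real polynomials not depending on $m$, with $A_0=1$ and $A_k(v,0)=0$ for $k\ge1$.

Gaussian integrals of polynomials over $\|v\|_\infty>\log m$ are smaller than every power of $1/m$. Averaging (A2) in family 0 therefore gives

$$e^{-\zeta^{\mathrm T}\boldsymbol\Gamma\zeta/2}\sum_{k=0}^Mm^{-k/2}B_k(i\zeta)+O(m^{-M/2}),\tag{A3}$$

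where the $B_k$ are real polynomials, $B_0=1$ and $B_k(0)=0$ for $k\ge1$.

Now let the $A_k$ be those of family 1, and let $v\sim N(\mathbf 0,\boldsymbol\Omega)$. For a real polynomial $A$, completing the square gives

$$\mathrm E\{e^{i\zeta^{\mathrm T}\mathbf J_1v-\zeta^{\mathrm T}\mathbf V_1\zeta/2}A(v,i\zeta)\}=e^{-\zeta^{\mathrm T}\boldsymbol\Gamma\zeta/2}(\mathcal TA)(i\zeta),\qquad(\mathcal TA)(y)=\mathrm EA(v+\boldsymbol\Omega\mathbf J_1^{\mathrm T}y,y).$$

On polynomials in $v$ alone, $\mathcal T$ acts on the terms of highest degree by an invertible change of variables. It is thus a bijection onto the real polynomials in $y$. Set $R_0=1$ and define real polynomials $R_k(v)$ successively by

$$\mathcal TR_k=B_k-\sum_{l<k}\mathcal T(R_lA_{k-l}).$$

Multiply the $N(\mathbf 0,\boldsymbol\Omega)$ density by $\sum_{k\le M}m^{-k/2}R_k(v)$ and restrict it to $\|v\|_\infty\le\log m$. The multiplier is uniformly $1+o(1)$ there, so it is positive for large $m$. By construction, integrating (A2) against this function gives (A3). Taking $\zeta=0$ shows that its mass is $1+O(m^{-M/2})$, so we may normalise it. This is the prior for family 1.

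*Step 2: high frequencies.* Let $P_*$ make $\mathbf X\sim N(\mathbf 0,\mathbf I/2)$, with $Y$ uniform and independent of $\mathbf X$. Let $\chi_*$ be the corresponding characteristic function of $\mathbf t$.

The covariance of $\mathbf t$ under $P_*$ is nonsingular. Also $|\chi_*(\lambda)|<1$ for $\lambda\ne0$, since $\lambda^{\mathrm T}\mathbf t$ is then not constant modulo $2\pi$. For normal $\mathbf X$, the characteristic function of $(\mathbf X,\mathbf X\mathbf X^{\mathrm T})$ vanishes at infinity. So, as $\|\lambda\|\to\infty$, the contribution of at least one slice vanishes, and $\limsup|\chi_*|\le1-1/H$. Together these facts give

$$|\chi_*(\lambda)|\le1-c_0\min(1,\|\lambda\|^2).$$

For small $\vartheta$ we have $P_\vartheta\ge c_0P_*$, so the same kind of bound holds uniformly for $\chi_\vartheta$. Hence $|\chi_\vartheta(\lambda)|^m\le e^{-c_0\log^2m}$ when $\|\lambda\|\ge m^{-1/2}\log m$. With Step 1, the characteristic functions of the two marginal laws differ by $O(m^{-M/2})$ everywhere.

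*Step 3: total variation.* Restrict both laws to the event that every slice has at least $2(d+3)$ observations. This removes mass $O(e^{-c_0m})$.

Let $\chi_{\vartheta,h}$ be the characteristic function, given $Y=h$, of the part of $\mathbf t$ other than the indicators. Conditioning on the labels shows that, for fixed $\vartheta$, the restricted law has Fourier transform bounded by $\prod_h|\chi_{\vartheta,h}|^{2(d+3)}$.

This bound has a uniformly bounded integral. To see this, take $d+3$ observations from each slice. Their joint density is at most a constant times that of independent $N(\mathbf 0,2\mathbf I)$ vectors. For such vectors the slice sums and centred sums of squares are independent normal and Wishart variables with bounded densities. The summary of these observations therefore has a uniformly bounded density, and Plancherel's theorem gives the claim.

The restricted marginal laws thus have densities $f_0,f_1$ with respect to counting measure times Lebesgue measure. Writing $\hat f_i$ for their Fourier transforms,

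$$\|f_0-f_1\|_2^2\le C\|\hat f_0-\hat f_1\|_\infty\|\hat f_0-\hat f_1\|_1=O(m^{-M/2}).$$

By Markov's inequality, both laws put mass $O(m^{-N})$ outside the ball of radius $m^{N+1}$. Inside that ball, Cauchy–Schwarz bounds their $L^1$ distance by $O(m^{(N+1)\dim(\mathbf t)/2-M/4})$. Take $M$ large. ■

For a link $g$, put $\bar g(\mathbf z)=\mathrm Eg(\mathbf z,U)$. The pair $(\mathbf Z,Y)$ has the same law under $g$ and $\bar g$. Let $\Psi_1=\{U\mathbf c^{\mathrm T}\mathbf r:\mathbf c\in\mathbb R^{H-1}\}$. Let $\Psi_2\supseteq\Psi_1$ consist of the functions

$$U\varphi_1(\mathbf Z,Y)+(U^2-1)\varphi_2(Y),$$

where $\varphi_1$ is affine in $\mathbf Z$ on each slice and orthogonal to $1$ and $\mathbf Z$, and $\mathrm E\varphi_2=0$.

Call $g$ *masking of order $\nu$* if it is bounded away from zero, $\mathrm E_g\mathbf t=\mathrm E_{\bar g}\mathbf t$, and

$$\mathrm E_g\psi^2<\mathrm E_{\bar g}\psi^2\qquad\text{for all nonzero }\psi\in\Psi_\nu.$$

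For $\nu=1$, the last two requirements say exactly that $\mathrm E(U\mathbf S)=\mathbf 0$ and $\mathbf D(g)\succ0$.

**Lemma A.3:** *Let $g$ be masking of order $\nu$, and fix $N$. There are priors $\Pi_0,\Pi_1$ on laws of $(\mathbf X_{\mathcal F},X_j,Y)$ with normal predictors such that:*

*(a) On both supports, the covariance matrix, slice probabilities and slice means are within $O(m^{-1/2}\log m)$ of their values under $g$.*

*(b) Under $\Pi_0$, $X_j=\alpha_0+\boldsymbol\alpha^{\mathrm T}\mathbf X_{\mathcal F}+(1+\sigma)U$, where $U\sim N(0,1)$ is independent of $(\mathbf X_{\mathcal F},Y)$. The vector $(\alpha_0,\boldsymbol\alpha,\sigma)$ is $O(m^{-1/2}\log m)$ and is drawn independently of the law of $(\mathbf X_{\mathcal F},Y)$.*

*(c) Under $\Pi_1$, $m\Delta$ has bounded variance and mean tending to $\operatorname{tr}\mathbf D(g)>0$.*

*(d) The two marginal laws of the summary of order $\nu$ differ by $O(m^{-N})$ in total variation.*

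**Proof:** Through any link bounded away from zero there is a smooth family with invertible Jacobian. Let $\boldsymbol\mu$ and a lower triangular $\mathbf L$ vary freely. For each $h<H$, add to $g_h$ an arbitrary polynomial of degree at most $\nu$, restricted to the unit ball, and subtract it from $g_H$. The first two moments of $\mathbf X$ depend only on $(\boldsymbol\mu,\mathbf L)$, with invertible derivative. The moments of degree at most $\nu$ on the slices $h<H$ depend on the polynomials through a nonsingular Gram matrix. The Jacobian is therefore block triangular and invertible.

Use this construction at $g$ for family 1. For family 0, use it at $\bar g$ to generate $(\mathbf X_{\mathcal F},Y)$, and generate $X_j$ as in (b), with $(\alpha_0,\boldsymbol\alpha,\sigma)$ as further parameters.

Suppose that $\mathbf J_0^{\mathrm T}\lambda=0$. At $\vartheta=0$ write

$$\psi=\lambda^{\mathrm T}(\mathbf t-\mathbf t_0)=\varphi_0(\mathbf Z,Y)+U\varphi_1(\mathbf Z,Y)+(U^2-1)\varphi_2(Y).$$

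Varying the law of $(\mathbf X_{\mathcal F},Y)$ and using its invertible Jacobian shows that $\varphi_0$ is constant, hence zero. Varying $\alpha_0$, $\boldsymbol\alpha$ and $\sigma$ gives $\mathrm E\varphi_1=0$, $\mathrm E(\mathbf Z\varphi_1)=\mathbf 0$ and $\mathrm E\varphi_2=0$. When $\nu=1$, $\varphi_2$ is constant and $\varphi_1$ is a function of $Y$ plus a linear function of $\mathbf Z$. So in both cases $\psi\in\Psi_\nu$. The same derivatives show, conversely, that every element of $\Psi_\nu$ arises from such a $\lambda$.

Thus $\mathbf V_0-\mathbf V_1$ is positive definite on the kernel of $\mathbf J_0^{\mathrm T}$. By compactness of the unit sphere, $\boldsymbol\Gamma\succ\mathbf V_1$ for large $\tau$. Lemma A.2 gives (a), (b) and (d).

For (c), write $U\mathbf r=\mathbf C^{\mathrm T}(\mathbf t-\mathbf t_0)$ at $\vartheta=0$, so that $\mathbf J_0^{\mathrm T}\mathbf C=\mathbf 0$. In family 1, the vector $\mathrm E(U\mathbf S)$ in (2) is a smooth function of $\vartheta$ that vanishes at zero. Its derivative there is $\mathbf C^{\mathrm T}\mathbf J_1$. Indeed, changes in the regression coefficients contribute nothing by orthogonality, and changes in the standardisation multiply zero. Hence

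$$m\Delta=\|\mathbf C^{\mathrm T}\mathbf J_1v\|^2+o(1)$$

uniformly on the support. For $v\sim N(\mathbf 0,\boldsymbol\Omega)$, the covariance of $\mathbf C^{\mathrm T}\mathbf J_1v$ is $\mathbf C^{\mathrm T}(\mathbf V_0-\mathbf V_1)\mathbf C=\mathbf D(g)$. This proves (c). ■

*Adding predictors.* Part (d) remains true if we append any number of predictors, each an affine function of $\mathbf X_{\mathcal F}$ plus independent normal noise, with coefficients drawn independently from the same law under both priors. To see this, take two data sets with the same summary and order their observations by slice. An orthogonal map of $\mathbb R^m$ fixes the slice indicators and carries the columns of one data set to those of the other. For $\nu=2$ it can be chosen to act within slices. The law of the new noise is invariant under this map. Thus the enlarged summary is obtained from the old one by a common Markov kernel, which cannot increase total variation.

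**Proof of Theorem 3.1(ii):** Choose $g$ with $\mathbf D(g)\succ0$ and $\operatorname{tr}\mathbf D(g)>c$. Replacing $g$ by $(1-\epsilon)g+\epsilon\mathbf a$ for small $\epsilon$ preserves these properties and makes it masking of order 1.

Draw the $K$ populations independently from $\Pi_0$, or independently from $\Pi_1$, and let all other predictors be independent noise. The first choice always satisfies $H_0$. By Lemma A.3(c) and Chebyshev's inequality, the second satisfies $H_1$ with probability tending to one. The laws of the $K$ summaries differ by $O(Km^{-N})$, which tends to zero for large $N$ by (3). Every test therefore has risk at least $1-o(1)$. ■

**Proof of Theorem 3.2:** By the preceding proof, it suffices to show that Model IV is masking of order 2. It is bounded away from zero, and the means of $\mathbf t$ agree.

Put $a=a_1$ and $b=\mathrm E(ZI)=\frac14\sqrt{2/\pi}$, and note that $\mathrm E(Z^2I)=a$. Every $\psi\in\Psi_2$ has the form

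$$\psi=U(\ell I-\ell_*)+\ell_2(U^2-1)(I-a),$$

where $\ell=\ell_0+\ell_1Z$, the $\ell_i$ are real, and $\ell_*=(a\ell_0+b\ell_1)+(b\ell_0+a\ell_1)Z$ is the projection of $\ell I$ on $1$ and $Z$. Apart from terms odd in $U$, the difference between $\psi^2$ at $I=1$ and at $I=0$ is

$$U^2\ell(\ell-2\ell_*)-(2a-1)\ell_2^2(U^2-1)^2.$$

Multiplying by $g_1-\bar g_1$ and integrating gives

$$\mathrm E_{\bar g}\psi^2-\mathrm E_g\psi^2=\epsilon\Big[2\sqrt{2/\pi}\,\{b(\ell_0^2+\ell_1^2)+(2a-1)\ell_0\ell_1\}+(2a-1)\ell_2^2\Big].$$

This form is positive definite, because $0<2a-1\le1/3<2b$. ■

The next lemma is the usual greedy argument, as in Das and Kempe (2011).

**Lemma A.4:** *Assume Conditions 3.1 and 3.2(a). Suppose that, until $\mathcal A$ is included, each added index has increment at least $\rho\max_{j\in\mathcal A\setminus\mathcal F}\Delta_{j|\mathcal F}$, where $0<\rho<1$. Then the number of steps needed is at most*

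$$\min\Big\{\frac H{\rho\delta},\ 1+\frac{\gamma_2|\mathcal A|}{\rho\gamma_1}\log\frac H\delta\Big\}.$$

**Proof:** Let $R=\operatorname{tr}(\mathbf M_{\mathcal F\cup\mathcal A})-\operatorname{tr}(\mathbf M_{\mathcal F})$. Its first term does not depend on $\mathcal F$. Until $\mathcal A$ is included, $\delta\le R\le H$, and each step reduces $R$ by at least $\rho\delta$.

In each population, the conditional covariance of $\mathbf X_{\mathcal A\setminus\mathcal F}$ given $\mathbf X_{\mathcal F}$ has eigenvalues in $[\gamma_1,\gamma_2]$. Its inverse is therefore at most $\gamma_2/\gamma_1$ times the inverse of its diagonal. This gives $R\le(\gamma_2/\gamma_1)\sum_{j\in\mathcal A\setminus\mathcal F}\Delta_{j|\mathcal F}$. So each step also multiplies $R$ by at most $1-\rho\gamma_1/(\gamma_2|\mathcal A|)$. ■

**Proof of Theorem 3.3:** Let $L=\lceil5H/\delta\rceil$ and $x=(L+3)\log p$. For large $C_0$ we have $L+1\le m/100$. Condition 3.2(b) gives $x/n=o(\delta)$.

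The $K$ errors in Lemma A.1 are independent, so their squares sum to at most $C(K+x)$ with probability at least $1-e^{-x}$. Take a union bound over the at most $p^{L+2}$ pairs $(\mathcal F,j)$ with $|\mathcal F|\le L$. By the triangle inequality in $\mathbb R^K$, with probability tending to one all these pairs satisfy

$$\Big|\hat\Delta_{j|\mathcal F}^{1/2}-\Big(1-\frac{|\mathcal F|+1}m\Big)^{1/2}\Delta_{j|\mathcal F}^{1/2}\Big|\le C\Big(\frac1m+\frac xn\Big)^{1/2}\le\frac{\sqrt\delta}4.$$

On this event, until $\mathcal A$ is included, the chosen index satisfies the hypothesis of Lemma A.4 with $\rho=1/5$. The bound on the number of steps follows.

Each of these steps also has sample increment at least $\delta/2$. It therefore raises the log trace by at least $\delta/(2H)$, which exceeds $(\log n+2\log p)/n$ for large $n$. So BIC decreases strictly until $\mathcal A$ is included. ■

**Proof of Theorem 3.4:** For (i), take $q=0$ and a masking link with $\operatorname{tr}\mathbf D>\limsup m\delta$. Call all $J=p$ predictors *candidates*.

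For (ii) and (iii), take $\mathcal F=\{1\}$ and Model II or Model IV respectively, and require $m\delta\le\frac12\operatorname{tr}\mathbf D$. Call $J=\lfloor\sqrt m\rfloor$ other predictors candidates, and let the rest be independent standard normal noise.

Define $Q_0$ by drawing each population from $\Pi_0$, with every candidate generated independently as in Lemma A.3(b). Define $Q_j$ by drawing the law of $(\mathbf X_{\mathcal F},X_j,Y)$ from $\Pi_1$ instead, leaving the construction of the other predictors unchanged. By Lemma A.3(d) and the remark on adding predictors, the laws of the summaries under $Q_j$ and $Q_0$ differ by $o(1)$, uniformly in $j$. Therefore

$$\frac1J\sum_jQ_j(j\in\hat{\mathcal F})\le\frac{\mathrm E_{Q_0}|\hat{\mathcal F}|}J+o(1)\to0.\tag{A4}$$

It remains to check the conditions under $Q_j$. In (i), $\boldsymbol\Sigma_w$ is diagonal. In (ii) and (iii), the slopes of the candidates on $X_1$ have squared sum $O(m^{-1/2}\log^2m)$. So in every case $\boldsymbol\Sigma_w\to\mathbf I$ in operator norm, uniformly in $w$.

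For a working set that contains $\mathcal F$ but not $j$, the extra predictors contribute only independent noise, so the increment of $X_j$ equals $\Delta_{j|\mathcal F}$. By Lemma A.3(c), this is at least $\delta$ with prior probability tending to one.

In (ii) and (iii) we must also consider working sets without $X_1$. The covariance of the full predictor vector with $\mathbf S$ tends uniformly, in norm, to a matrix whose only nonzero row is the first. Hence the increment of $X_1$ tends uniformly to a positive constant.

Thus, with prior probability tending to one, $\mathcal A=\mathcal F\cup j$ and Condition 3.1 holds. By (A4), some sequence of these models has $\Pr(j\in\hat{\mathcal F})\to0$. ■

**Proof of Theorem 3.5:** Let $c_{hw}$ be the covariance of $1_{Y=h}$ with the population residual $X_j-\boldsymbol\beta^{\mathrm T}\mathbf X_{\mathcal F}$, and put $G_{j|\mathcal F}=K^{-1}\sum_{w,h}c_{hw}^2$. By (2),

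$$a_0\gamma_1\Delta_{j|\mathcal F}\le G_{j|\mathcal F}\le\gamma_2\Delta_{j|\mathcal F}.\tag{A5}$$

Set $\rho=a_0\gamma_1/(2\gamma_2)$, and let $L=O(s\log n)$ be an integer exceeding the second bound in Lemma A.4. For large $C_2$, $m'=\lfloor m/4\rfloor\ge4(L+1)$.

Fix $|\mathcal F|\le L$ and one population. Before clipping, $\hat c_{hw}$ equals the sample covariance of the population residual with $1_{Y=h}$, minus $(\hat{\boldsymbol\beta}-\boldsymbol\beta)^{\mathrm T}\boldsymbol\Sigma_{w\mathcal F}^{1/2}\mathbf y$. Here $\mathbf y$ is the sample covariance of $\mathbf Z$ and $1_{Y=h}$ in part 2.

The first term is unbiased for $c_{hw}$, with error of $\psi_2$ norm $O(m^{-1/2})$. Given part 2 and the design in part 1, the second term is centred normal with variance at most $\gamma_2\mathbf y^{\mathrm T}\mathbf W^{-1}\mathbf y$. The matrix $\mathbf W$ is standard Wishart with $m'-1$ degrees of freedom and is independent of $\mathbf y$. Hence $\mathbf y^{\mathrm T}\mathbf W^{-1}\mathbf y$ is distributed as $\|\mathbf y\|^2/\chi^2_{m'-|\mathcal F|}$, with independent numerator and denominator.

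We have $\mathrm E\|\mathbf y\|^2\le C$, and the sample covariance bound gives $\|\mathbf y\|\le C$ with probability at least $1-Ce^{-c_0m}$. So the unclipped estimator is unbiased and has bounded second moment. For $1\le x\le c_0m$, its error is $O(\sqrt{x/m})$ with probability at least $1-Ce^{-x}$.

Since $|c_{hw}|\le\sqrt{\gamma_2}$, the clipped estimator has bias $O(e^{-c_0m})$ and error of $\psi_2$ norm $O(m^{-1/2})$. The same two bounds hold for $\hat c_{hw}\hat c'_{hw}$ as an estimator of $c_{hw}^2$, because the factors are independent and bounded. Hoeffding's inequality over populations and a union bound give, with probability tending to one,

$$\max_{|\mathcal F|\le L,\ j\notin\mathcal F}|\hat G_{j|\mathcal F}-G_{j|\mathcal F}|\le C\sqrt{\frac{L\log p}n}+Ce^{-c_0m}=o(\delta).$$

The last step uses Condition 3.2(b) and a large $C_2$. By (A5) and Condition 3.1, each index chosen before $\mathcal A$ is included satisfies the hypothesis of Lemma A.4 with this $\rho$. That lemma completes the proof. ■
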